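# The Minimax Number of Drift Evaluations for Estimating Kalman–Bucy Normalization Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel ensemble Kalman–Bucy filters estimate the log-normalizing constant of a linear Gaussian filtering model, with a reported cost of $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ for a mean square error of $\epsilon^2$. This cost counts particle steps, each of which applies the drift matrix $A$ to one vector. We determine how far the count can be reduced by any adaptive, randomized method that accesses $A$ only through such products. Consider models with $d_x$ states, $d_y$ observations and horizon $T$, in which $A$ is dissipative at unit rate, $\|A\|\le K$, the other coefficients are normalized, and the initial and signal noise covariances have trace at most $r$. Let $K\ge3$ and $r\ge1$, and let $d_x$ and $1/\epsilon$ exceed absolute constants. We prove that the worst-case number of products required is, up to absolute constant factors,

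$$
\min\Big\{d_x,\ \ \frac{KT\min(r,d_y)^2}{\epsilon^2},\ \ K\Big(\frac{Tr^2d_y^2}{\epsilon^2}\Big)^{1/3}\Big\}.
$$

The lower bound also holds in probability, and it shows that ensemble size and stiffness must be paid for as a product. The upper bound is attained by a multilevel covariance estimator, or by reading $A$ in full. Only products with $A$ are counted, and other arithmetic is not.

**Keywords**: Multilevel Monte Carlo, Kalman–Bucy Filter, Normalizing Constant, Lower Bounds, Matrix-Vector Complexity

## 1 Introduction

In continuous-time filtering [1], a hidden signal $\{X_t\}_{t\ge0}$ in $\mathbb R^{d_x}$ is inferred from a noisy path $\{Y_t\}_{t\geq 0}$ in $\mathbb R^{d_y}$. The normalizing constant (NC) of the filter is the likelihood of that path, so it underlies model comparison and parameter estimation. For a linear Gaussian model it can be obtained from the Kalman–Bucy filter (KBF), provided that the whole drift matrix $A$ is available. In large models one often has only a program that applies $A$ to a vector. The ensemble Kalman–Bucy filter (EnKBF) is designed for this situation. It calls the program once per particle and time step, and it never needs the adjoint $A^\top$.

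Crisan et al. [6] analyzed EnKBF estimators of the log-NC. Ruzayqat, Chada and Jasra [14] combined them with multilevel Monte Carlo (MLMC) [10], building on [3], and a localized version appears in [2]. For a fixed model and an idealized i.i.d. particle system, the cost reported in [14] for a mean square error (MSE) of $\epsilon^2$ is $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. That article points to several ways of going further, including weighted sums of levels, other variants of the filter, and unbiased estimators. All of these use the same resource. We ask how much of it is needed by the best possible method.

The closest lower bounds come from numerical linear algebra. Dereziński, Epperly and Meyer [7] show that solving a linear system with condition number $K$ takes order $K\log(1/\epsilon)$ products when the transpose is available, and a number proportional to the dimension when it is not. Further limits on transpose-free methods are given in [4, 11], and trace estimation is treated in [13]. These results do not give the bound we need, which is the *product* of a number of particles and a number of steps per particle. For example, the reduction to block Krylov methods in [5, 7] replaces $q$ adaptive products by order $q^2$ non-adaptive ones, so it cannot detect such a product. We must also allow the queries to depend on the data, which themselves carry information about $A$. We are not aware of an earlier lower bound of this kind for the NC of a filtering model.

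### 1.1 Contributions

The following results hold for the class of stable models in Section 2.1, with cost measured in products with $A$, and in the parameter range stated in the abstract.

- We prove a lower bound for all adaptive, randomized, adjoint-free methods. Without a trace constraint it is of order $\min\{d_x,KT\epsilon^{-2}\}$ already for a scalar observation. Thus, until the budget is comparable to that of reading all of $A$, no such method improves on the exponent 2 in [14].
- We construct a multilevel estimator that matches the lower bound with no logarithmic loss. This determines the minimax cost jointly in $\epsilon,T,K,r,d_x$ and $d_y$. When both $r$ and $d_y$ are bounded and $d_x$ is large, the optimal exponent is $2/3$.
- We show that the stiffness $K$ multiplies the ensemble size for every method in the class. In MLMC terms, the cost of the fine levels can be removed, but the cost of the coarsest stable level cannot. The main tool is a bound on what each query reveals about the transfer function of a random unitary system.

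### 1.2 Outline

Section 2 describes the model, the ensemble methods and the notion of cost. Section 3 states the two bounds and the main theorem. Section 4 works out the rates in several regimes, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Background

This section fixes the class of models and recalls the EnKBF and its multilevel version. We then define a class of algorithms that contains both.

We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\|\cdot\|_q$ for the $\mathbb L_q$ norm of a random variable. The symbols $\mathsf c$ and $\mathsf C$ denote positive **absolute** constants, whose values may change from line to line.

### 2.1 Kalman–Bucy Filters

The model is

$$
dY_t=CX_t\,dt+R^{1/2}dV_t,\qquad dX_t=AX_t\,dt+Q^{1/2}dW_t, \tag{2.1}
$$

where $Y_0=0$, and $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$ and the standard Brownian motions $V,W$ are independent. The matrix $R$ is positive definite, and $Q,\mathcal P_0$ are positive semidefinite. Put $S=C^\top R^{-1}C$. The conditional mean and covariance of the signal solve

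$$
d\mathcal M_t=A\mathcal M_tdt+\mathcal P_tC^\top R^{-1}(dY_t-C\mathcal M_tdt),\qquad
\dot{\mathcal P}_t=A\mathcal P_t+\mathcal P_tA^\top-\mathcal P_tS\mathcal P_t+Q .
$$

Let $\mu(A)$ be the largest eigenvalue of $(A+A^\top)/2$. For $K\ge3$ and $r\in[1,\infty]$, let $\mathfrak M=\mathfrak M(d_x,d_y,K,r)$ be the set of models such that

$$
\mu(A)\le-1,\qquad \|A\|\le K,\qquad \|S\|,\|Q\|,\|\mathcal P_0\|,|\mathcal M_0|\le1,\qquad \operatorname{tr}Q,\ \operatorname{tr}\mathcal P_0\le r. \tag{2.2}
$$

The first condition is a quantitative form of the assumption $\mu(A)<0$ in [14]. The parameter $K$ measures stiffness, and $r$ is an effective dimension of the noise. The horizon is $T\in\mathbb N$.

### 2.2 Multilevel Ensemble Kalman–Bucy Filters

With step size $\Delta_l=2^{-l}$, the vanilla EnKBF moves $N$ particles by

$$
\xi^i_{k+1}=\xi^i_k+A\xi^i_k\Delta_l+Q^{1/2}\delta\overline W^i_k+P^N_kC^\top R^{-1}\big(\delta Y_k-C\xi^i_k\Delta_l-R^{1/2}\delta\overline V^i_k\big).
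$$

Here $P^N_k$ is the sample covariance, $\overline W^i,\overline V^i$ are independent Brownian motions, and $\delta$ denotes an increment over one step. The deterministic and transport variants change the last two terms. In all three variants, $A$ enters only through $A\xi^i_k$.

The multilevel method runs $N_{l_*}$ particles at a starting level $l_*$. For each $l_*<l\le L$ it adds a correction computed from $N_l$ coupled pairs at levels $l$ and $l-1$. It therefore applies $A$ at most $\frac32T\sum_lN_l\Delta_l^{-1}$ times. The sum $\sum_lN_l\Delta_l^{-1}$ is the cost used in [14].

### 2.3 Adjoint-Free Algorithms

An *adjoint-free algorithm* is given $T,K,C,R,Q,\mathcal M_0,\mathcal P_0$, the whole path $Y_{0:T}$, and an independent random seed. It chooses vectors $v_1,v_2,\dots$ and receives $Av_1,Av_2,\dots$, which we call *drift evaluations*. Each choice, the decision to stop, and the output may be any measurable function of the information available at that point. The *cost* of the algorithm is the supremum over $\mathfrak M$ of its expected number of drift evaluations.

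**Remark 2.1.** The three interacting multilevel filters of [14] are adjoint-free. They remain so under localization, inflation, antithetic couplings, weighted or randomized levels, explicit schemes of any order, and implicit schemes solved by GMRES. The idealized system of [3, 14] uses the exact covariance recursion, which our model does not supply for free.

## 3 Normalizing Constant Estimation

We first write the log-NC as a function of the mean and covariance of the observed part of the signal. This leads to a multilevel estimator. We then state the lower bound and combine the two results in Theorem 3.1.

### 3.1 Normalizing Constants

The quantity to be estimated is [6]

$$
\overline U_T(Y)=\int_0^T\langle C\mathcal M_t,R^{-1}dY_t\rangle-\frac12\int_0^T\langle\mathcal M_t,S\mathcal M_t\rangle\,dt .
$$

As in [14], errors are averaged over data generated by (2.1) and over the randomness of the algorithm. Replacing $(Y,C)$ by $(R^{-1/2}Y,R^{-1/2}C)$, we assume from now on that $R=I$ and $\|C\|\le1$. Then $\overline U_T$ is the log-density of the law of $Y$ with respect to Wiener measure.

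Let $\mathcal H=L^2([0,T];\mathbb R^{d_y})$. For $h\in\mathcal H$ and a trace-class operator $\Gamma\ge0$ on $\mathcal H$, let $\nu_{h,\Gamma}$ be the law of $t\mapsto\int_0^tz_sds+V_t$, where $z\sim\mathcal N(h,\Gamma)$ is independent of $V$. This law is equivalent to Wiener measure. If $(\gamma_i,e_i)$ are the eigenpairs of $\Gamma$, its log-density is

$$
U_{h,\Gamma}(Y)=\int_0^T\!\langle h,dY\rangle-\frac{|h|^2}{2}+\frac12\sum_i\Big[\frac{\gamma_i}{1+\gamma_i}\Big(\int_0^T\!\langle e_i,dY-h\,dt\rangle\Big)^2-\log(1+\gamma_i)\Big].
$$

We identify operators on $\mathcal H$ with their kernels on $[0,T]^2$. Set

$$
G(t)=Ce^{tA},\qquad k_B(a,b)=G(a)BG(b)^\top,\qquad \mathcal Ik(t,t')=\int_0^{t\wedge t'}k(t-s,t'-s)\,ds .
$$

Computing the mean and covariance of $CX$ gives

$$
\overline U_T=U_{h,\Gamma},\qquad h=G(\cdot)\mathcal M_0,\qquad \Gamma=k_{\mathcal P_0}+\mathcal Ik_Q. \tag{3.1}
$$

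Since $\|G(t)\|\le e^{-t}$, Young's inequality gives $\|\Gamma\|\le2$.

Our rates are expressed through

$$
\alpha(x)=x^{-1/2}\min\Big\{r,\,d_y,\,\frac{rd_y}{x}\Big\},\qquad
N_\epsilon=\min\Big\{\frac{T\min(r,d_y)^2}{\epsilon^2},\ \Big(\frac{Tr^2d_y^2}{\epsilon^2}\Big)^{1/3}\Big\}.
$$

The number $N_\epsilon$ solves $\sqrt T\,\alpha(N_\epsilon)=\epsilon$, and it plays the role of an ensemble size. Note that $x^{1/2}\alpha(x)$ is non-increasing and $x^{3/2}\alpha(x)$ is non-decreasing.

### 3.2 A Multilevel Estimator

Algorithm 1 applies the MLMC telescoping sum [10] to the kernels in (3.1). On each level it treats the leading directions of the noise exactly and samples the others. This splitting is borrowed from the trace estimator of [13].

> **Algorithm 1: Multilevel Covariance Estimation of the Log-NC**
>
> 1. **Input:** $N\in\mathbb N$.
> 2. **Initialize:** Set $L=1+\lceil\frac32\log_2N\rceil$ and $G_0=0$. For $1\le l\le L$ define
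> $$N_l=\lceil2^{-l/3}N\rceil,\qquad m_l=\lceil4Kl\rceil,\qquad G_l(t)=\mathbf 1_{t\le l}\,C\sum_{j=0}^{m_l}\frac{(tA)^j}{j!}.$$
> 3. **Iterate:** For $B\in\{\mathcal P_0,Q\}$ and $1\le l\le L$, write $B=B'+B''$, where $B'$ retains the $N_l$ largest eigenvalues. Draw $\zeta^1,\dots,\zeta^{N_l}$ independently from $\mathcal N(0,B'')$ and put $B_l=B'+N_l^{-1}\sum_i\zeta^i(\zeta^i)^\top$. This is a sum of at most $2N_l$ matrices $vv^\top$. For each such $v$, compute $Av,\dots,A^{m_l}v$.
> 4. **Output:** Form $\widehat h=G_L(\cdot)\mathcal M_0$ and
> $$\widehat k_B(a,b)=\sum_{l=1}^L\big\{G_l(a)B_lG_l(b)^\top-G_{l-1}(a)B_lG_{l-1}(b)^\top\big\}.$$
> Let $\widehat\Gamma$ be the positive part of the self-adjoint trace-class operator $\widehat k_{\mathcal P_0}+\mathcal I\widehat k_Q$. Return $\widehat U=U_{\widehat h,\widehat\Gamma}(Y)$.

**Proposition 3.1.** *Algorithm 1 uses at most $\mathsf CKN$ drift evaluations. For every model in $\mathfrak M$,*

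$$
\mathbb E\big[(\widehat U-\overline U_T)^2\big]\le\mathsf C\big(T\alpha(N)^2+T^2\alpha(N)^4\big).
$$

### 3.3 Lower Bound and Main Result

The lower bound is stated in probability, so it also applies to estimators whose MSE is dominated by rare events.

**Proposition 3.2.** *There are absolute constants $\mathsf c,\delta_0,\epsilon_1,d_0>0$ such that the following holds. Let $d_x\ge d_0$, $d_y,T\in\mathbb N$, $K\ge3$, $r\in[1,\infty]$ and $0<\epsilon\le\epsilon_1$. If an adjoint-free algorithm satisfies*

$$
\mathbb P\big(|\widehat U-\overline U_T|>\epsilon\big)\le\delta_0
$$

*for every model in $\mathfrak M$, then its cost is at least $\mathsf c\min\{d_x,KN_\epsilon\}$.*

In the hard models, noise enters $n$ slow variables. It is mixed by a hidden unitary matrix among order $Kn$ fast variables, and then leaves through $n$ other slow variables. The proof finds a statistic of the data and the transfer function that is correlated with the likelihood. It then shows that $N$ drift evaluations explain at most a fraction $\mathcal O(N/(Kn))$ of the variance of this statistic, however they are chosen.

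Let $\operatorname{Cost}(\epsilon)$ be the infimum of the costs of adjoint-free algorithms whose MSE is at most $\epsilon^2$ for every model in $\mathfrak M$.

**Theorem 3.1.** *There are absolute constants $\mathsf c,\mathsf C,\epsilon_0,d_0>0$ such that, for all $d_x\ge d_0$, $d_y,T\in\mathbb N$, $K\ge3$, $r\in[1,\infty]$ and $0<\epsilon\le\epsilon_0$,*

$$
\mathsf c\min\{d_x,KN_\epsilon\}\ \le\ \operatorname{Cost}(\epsilon)\ \le\ \mathsf C\min\{d_x,KN_\epsilon\}.
$$

**Remark 3.1.** The theorem concerns the worst case over a class, whereas the bound in [14] concerns a fixed model. For fixed $d_x$ and $\epsilon\to0$ the count saturates, because $d_x$ evaluations determine $A$. Reading the data and all other arithmetic are free and exact in our model. This strengthens the lower bound, but it means that the upper bound is not a bound on running time.

**Remark 3.2.** In [14] the matrix $Q$ is invertible. Both bounds remain valid if $Q$ and $\mathcal P_0$ are required to be invertible; see the end of Appendix C.

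## 4 Examples

We now read off the rates of Theorem 3.1 in several regimes. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 4.1 No trace constraint

Taking $r=\infty$ allows, for example, $Q=I$. Then

$$
\operatorname{Cost}(\epsilon)\asymp\min\{d_x,\ KTd_y^2\epsilon^{-2}\}.
$$

The Euler scheme for $A=-KI$ is stable only if $\Delta_{l_*}\le2/K$. So $K\epsilon^{-2}$ is the order of the cost of running $\epsilon^{-2}$ particles for unit time on the coarsest stable level. When $d_x\ge K\epsilon^{-2}$, no adjoint-free method avoids this cost, even for $d_y=T=1$.

### 4.2 As many observations as states

The experiments in [14] have $d_y=d_x$. In this case

$$
K(Tr^2d_x^2\epsilon^{-2})^{1/3}\ge d_x^{2/3}(KTr^2\epsilon^{-2})^{1/3},
$$

and therefore

$$
\operatorname{Cost}(\epsilon)\asymp\min\{d_x,\ KTr^2\epsilon^{-2}\}.
$$

There is no intermediate regime between the Monte Carlo rate and reading the whole model, even for $r=1$.

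### 4.3 Few observations and small effective dimension

Suppose that $r<\infty$ and $T\min(r,d_y)^2\epsilon^{-2}\ge\max(r,d_y)$. Then

$$
\operatorname{Cost}(\epsilon)\asymp\min\{d_x,\ KT^{1/3}(rd_y)^{2/3}\epsilon^{-2/3}\}.
$$

Here the exponent 2 can be lowered to $2/3$ uniformly in $d_x$, and no further.

### 4.4 Access to the adjoint

If products with $A^\top$ are allowed, then $d_ym_L$ of them determine the whole function $G_L$. One can then take $B_l=B$ in Algorithm 1 and choose $L$ freely. Only the bias terms in the proof of Proposition 3.1 remain, and they are at most $\mathsf C2^{-L}d_y\sqrt T$. An MSE of $\epsilon^2$ thus costs $\mathcal O(Kd_y\log(2Td_y/\epsilon))$ products. For fixed $d_y$, the polynomial dependence on $1/\epsilon$ above is therefore due to the absence of the adjoint.

## 5 Conclusion

We have determined, up to absolute constants, the number of drift evaluations that adjoint-free methods need to estimate the log-NC over the class (2.2). In high dimension the exponent 2 of multilevel EnKBF estimators is optimal, unless both the effective dimension and the number of observations are small. In that case the optimal exponent is $2/3$. No logarithmic factor in the count is necessary, while a factor of the stiffness is.

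Several questions remain. Algorithm 1 is not recursive in time and relies on $A$ being constant, so it is natural to ask what an online filter can achieve. Our hard drifts are not symmetric, and we do not know the dependence on $K$ for symmetric ones. The sharp cost when the adjoint is available and $d_y$ is large is also open.

# Appendix

Appendix A proves the upper bound. Appendix B studies the transfer function of a random unitary matrix. Appendix C uses it to prove the lower bound and the main theorem.

We use Gaussian hypercontractivity in the following form. If $Z$ is a Hilbert-space-valued polynomial of degree at most two in Gaussian variables, then $\||Z|\|_4\le3\||Z|\|_2$. The scalar case is in [12, Chapter 5], and the general case follows by applying Minkowski's inequality to the sum of squared coordinates.

## A Analysis for the Multilevel NC Estimator

**Lemma A.1.** *Let $\Gamma,\Gamma'\ge0$ be trace class, and put $\delta^2=|h-h'|^2+\|\Gamma-\Gamma'\|_F^2$.*

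*(a) If $\|\Gamma\|\le2$, then $\int(U_{h',\Gamma'}-U_{h,\Gamma})^2d\nu_{h,\Gamma}\le3\delta^2+\delta^4$.*

*(b) If $h=h'=0$ and $\delta\le1/2$, then $\int(e^{U_{0,\Gamma}-U_{0,\Gamma'}}-1)^2d\nu_{0,\Gamma'}\le\delta^2$.*

*Proof.* Fix an orthonormal basis $(e_i)$ of $\mathcal H$. Under $\nu_{h,\Gamma}$ the coordinates $\int\langle e_i,dY\rangle$ are Gaussian with mean $h$ and covariance $I+\Gamma$. The likelihood ratios of the first $m$ coordinates converge almost surely as $m\to\infty$, by martingale convergence. By Fatou's lemma it suffices to work in finite dimension. Put $\Sigma=I+\Gamma$, $\Sigma'=I+\Gamma'$, $D=\Gamma-\Gamma'$ and $e=h-h'$.

(a) Write the observation as $h+\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. Let

$$
B=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I=\Sigma^{1/2}\Sigma'^{-1}D\Sigma^{-1/2},
$$

with eigenvalues $b_i>-1$. Then

$$
U_{h,\Gamma}-U_{h',\Gamma'}=\tfrac12(\xi^\top B\xi-\operatorname{tr}B)+\xi^\top\Sigma^{1/2}\Sigma'^{-1}e+\tfrac12e^\top\Sigma'^{-1}e+\tfrac12\sum_i\big(b_i-\log(1+b_i)\big).
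$$

The first two terms are centered and orthogonal, with variances at most $\frac32\|D\|_F^2$ and $3|e|^2$. Moreover

$$
0\le\sum_i\big(b_i-\log(1+b_i)\big)\le\sum_i\frac{b_i^2}{1+b_i}=\operatorname{tr}(\Sigma'^{-1}D\Sigma^{-1}D)\le\|D\|_F^2 .
$$

So the constant part lies in $[0,\delta^2/2]$, which proves (a).

(b) Now let $b_i$ be the eigenvalues of $\Sigma'^{-1/2}D\Sigma'^{-1/2}$, so that $\sum b_i^2\le\delta^2$. The integral equals $\prod_i(1-b_i^2)^{-1/2}-1$. This is at most $(1-\delta^2)^{-1/2}-1\le\delta^2$. ∎

For a matrix-valued kernel on $[0,\infty)^2$, define

$$
\|k\|_*^2=\iint e^{(a+b)/2}\|k(a,b)\|_F^2\,da\,db .
$$

**Lemma A.2.** *As operators on $\mathcal H$, we have $\|k\|_F\le\|k\|_*$ and $\|\mathcal Ik\|_F\le\sqrt T\|k\|_*$.*

*Proof.* The first bound is immediate. Since $\int_0^{t\wedge t'}e^{-(t+t'-2s)/2}ds\le1$, the Cauchy–Schwarz inequality gives

$$
\|\mathcal Ik(t,t')\|_F^2\le\int_0^{t\wedge t'}e^{(t+t'-2s)/2}\|k(t-s,t'-s)\|_F^2\,ds .
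$$

Integrate first over $t,t'$ and then over $s\in[0,T]$. ∎

*Proof of Proposition 3.1.* The number of evaluations is at most

$$
m_L+4\sum_{l=1}^LN_lm_l\le\mathsf CK(N+L^2)\le\mathsf CKN .
$$

For a function $\Phi$ with values in $\mathbb R^{d_y\times d_x}$, put $|\Phi|_*^2=\int_0^\infty e^{t/2}\|\Phi(t)\|^2dt$. Then $|G|_*\le1$. For $t\le l$,

$$
\|G(t)-G_l(t)\|\le\sum_{j>m_l}\frac{(Kl)^j}{j!}\le e^{eKl-m_l}\le e^{-l}.
$$

For $t>l$ the difference has norm at most $e^{-t}$. Hence

$$
|G-G_l|_*^2\le\tfrac83e^{-3l/2}\le3\cdot4^{-l},\qquad l\ge0. \tag{A.1}
$$

Write $k[\Phi,B,\Phi'](a,b)=\Phi(a)B\Phi'(b)^\top$. If $\zeta\sim\mathcal N(0,\Sigma)$, then

$$
\mathbb E\int_0^\infty e^{t/2}|\Phi(t)\zeta|^2dt\le|\Phi|_*^2\min\{\operatorname{tr}\Sigma,\ d_y\|\Sigma\|\}. \tag{A.2}
$$

On level $l$ we have $\operatorname{tr}B''\le r$ and $\|B''\|\le\min\{1,r/N_l\}$. The matrix $B_l-B$ is an average of $N_l$ independent centered copies of $\zeta\zeta^\top$, with $\zeta\sim\mathcal N(0,B'')$. By Cauchy–Schwarz, hypercontractivity and (A.2),

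$$
\mathbb E\big[\|k[\Phi,B_l-B,\Phi']\|_*^2\big]^{1/2}\le\mathsf C|\Phi|_*|\Phi'|_*\,\alpha(N_l).
$$

Applying (A.2) with $\Sigma=B$ also gives $\|k[\Phi,B,\Phi']\|_*\le|\Phi|_*|\Phi'|_*\,\alpha(1)$. Now

$$
\begin{aligned}
\widehat k_B-k_B={}&\sum_{l=1}^L\big\{k[G_l-G_{l-1},B_l-B,G_l]+k[G_{l-1},B_l-B,G_l-G_{l-1}]\big\}\\
&+k[G_L-G,B,G_L]+k[G,B,G_L-G].
\end{aligned}
$$

We have $\alpha(N_l)\le2^{l/2}\alpha(N)$ and $2^{-L}\le2^{-L}\alpha(1)\le\alpha(N)$. So (A.1) and Minkowski's inequality yield

$$
\mathbb E\big[\|\widehat k_B-k_B\|_*^2\big]^{1/2}\le\mathsf C\sum_{l=1}^L2^{-l}\alpha(N_l)+\mathsf C2^{-L}\alpha(1)\le\mathsf C\alpha(N).
$$

By hypercontractivity the same bound holds in $\mathbb L_4$. Also $|\widehat h-h|\le\mathsf C2^{-L}\le\mathsf C\alpha(N)$.

Taking the positive part is the Hilbert–Schmidt projection onto the convex cone of non-negative operators, so it does not increase the distance to $\Gamma$. Lemma A.2 therefore bounds the $\mathbb L_4$ norm of $\|\widehat\Gamma-\Gamma\|_F$ by $\mathsf C\sqrt T\alpha(N)$. Since $(\widehat h,\widehat\Gamma)$ is independent of $Y$, Lemma A.1(a) completes the proof. ∎

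## B Analysis for the Random Transfer Function

Fix integers $n\ge10$ and $\kappa\ge1$, and put

$$
M=(\kappa+1)n,\qquad\rho=\frac{\kappa}{\kappa+1},\qquad\rho_1=\frac{\kappa}{\kappa+1/2}.
$$

Split $\mathbb C^M=\mathbb C^n\oplus\mathbb C^{\kappa n}$, with orthogonal projections $\Pi_0,\Pi_1$, and index blocks of matrices by $0$ and $1$. We write $^*$ for the conjugate transpose and $^\top$ for the transpose without conjugation.

Let $H$ be a Haar-distributed unitary matrix on $\mathbb C^M$. For $|w|<1$ define

$$
J(w)=(H^*-w\Pi_1)^{-1}=H(I-w\Pi_1H)^{-1},
$$

$$
F(w)=J(w)_{00}=H_{00}+wH_{01}(I-wH_{11})^{-1}H_{10}.
$$

Functions of this form are a standard model of chaotic scattering [9]. Multiplying $H$ by block-diagonal unitaries shows that

$$
F(\cdot)\ \text{ and }\ O_1F(\cdot)O_2\ \text{ have the same law for all unitary }O_1,O_2 . \tag{B.1}
$$

Let primes denote evaluation at $w'$. We have $H^*J=I+w\Pi_1J$ and $JH^*=I+wJ\Pi_1$. Taking the $00$ blocks of $J'^*J$ and $JJ'^*$ gives

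$$
I-F'^*F=(1-w\bar w')(J'_{10})^*J_{10},\qquad I-FF'^*=(1-w\bar w')J_{01}(J'_{01})^*. \tag{B.2}
$$

In particular $\|F(w)\|\le1$. Since $1-\rho_1^2\ge1/(3\kappa)$, we also have

$$
\|J(w)_{10}\|_F^2,\ \|J(w)_{01}\|_F^2\le3\kappa n\qquad\text{for }|w|\le\rho_1. \tag{B.3}
$$

### B.1 Moment bounds

**Lemma B.1.** *Let $m\ge10$. Let $O$ be a Haar unitary on $\mathbb C^m$, and let $\omega$ be uniform on the unit sphere of $\mathbb C^m$.*

*(a) For fixed vectors $x,x'$, we have $\|x^\top OO^\top x'\|_4\le\mathsf C|x||x'|/\sqrt m$.*

*(b) For a fixed complex symmetric matrix $B$, we have $\|\omega^\top B\omega\|_4\le\mathsf C\|B\|_F/m$.*

*(c) For any fixed matrix $B$, we have $\||B\omega|\|_4\le\mathsf C\|B\|_F/\sqrt m$.*

*(d) We have $\|(1-|\omega_1|)^{-1}\|_8\le\mathsf C$.*

*Proof.* The variable $|\omega_1|^2$ has the Beta$(1,m-1)$ law. Hence $\mathbb E|\omega_1|^{2j}\le j!/m^j$ and $\mathbb E(1-|\omega_1|^2)^{-8}=(m-1)/(m-9)$. This gives (d). Part (c) follows from a singular value decomposition and Minkowski's inequality.

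Suppose that the law of $(z_1,\dots,z_m)$ is invariant under rotating the phase of each coordinate separately. Averaging over the phases gives

$$
\mathbb E\Big|\sum_iz_i\Big|^4\le2\,\mathbb E\Big(\sum_i|z_i|^2\Big)^2\le2\Big(\sum_i\|z_i\|_4^2\Big)^2 .
$$

For (a), take $z_i=(O^\top x)_i(O^\top x')_i$, which has $\|z_i\|_4\le\mathsf C|x||x'|/m$. For (b), the Takagi factorization lets us assume that $B$ is diagonal, and we take $z_i=B_{ii}\omega_i^2$. ∎

The next lemma uses integration by parts on the unitary group, that is, the Schwinger–Dyson method. What matters for us is that the bound is uniform in $\kappa$.

**Lemma B.2.** *For $|w|,|w'|\le\rho_1$, let $\tau_0(w,w')=\big(1+\kappa(1-w\bar w')\big)^{-1}$. Then*

$$
\Big\|\frac1n\operatorname{tr}\big(F(w)F(w')^*\big)-\tau_0(w,w')\Big\|_2\le\frac5n .
$$

*Proof.* Put $\Omega=J\Pi_0J'^*$, $\tau=n^{-1}\operatorname{tr}(FF'^*)$ and $\gamma=1-w\bar w'$. For a skew-Hermitian matrix $E$, let $\partial_Ef(H)=\frac{d}{dt}f(e^{tE}H)|_{t=0}$, and extend this complex-linearly to all matrices $E$. Then $\partial_E$ obeys the Leibniz rule, $\partial_EH=EH$ and $\partial_EH^*=-H^*E$. Haar invariance gives $\mathbb E[\partial_Ef]=0$ for smooth $f$.

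Take $E=e_ie_j^*$ with $i\le n<j$, and write $\partial_{ij}$ for $\partial_E$. Since $\Pi_1E=0$ and $E\Pi_1=E$,

$$
\partial_{ij}J=EJ,\qquad\partial_{ij}J^*=-J^*E(I+\bar wJ^*),\qquad\partial_{ij}\Omega=E\Omega-\Omega E(I+\bar w'J'^*).
$$

The $(i,j)$ entry of the last matrix is $\Omega(j,j)-\Omega(i,i)\big(1+\overline{w'J'(j,j)}\big)$. We have $\operatorname{tr}\Omega_{00}=n\tau$, and (B.2) gives $\operatorname{tr}\Omega_{11}=n(1-\tau)/\gamma$. Therefore

$$
\sum_{i\le n<j}\partial_{ij}\Omega(i,j)=n^2(\kappa+\gamma^{-1})(\tau_0-\tau)-n\tau\bar\vartheta,\qquad
\vartheta=w'\operatorname{tr}J'_{11}=\sum_{m\ge1}w'^m\operatorname{tr}H_{11}^m. \tag{B.4}
$$

Apply the same formulas, with $w$ and $w'$ exchanged, to $n\bar\tau=\operatorname{tr}(\Pi_0J'\Pi_0J^*)$. They show that $n\,\partial_{ij}\bar\tau$ is the $(j,i)$ entry of

$$
J'_{10}F^*-\bar w(J_{01})^*F'F^* .
$$

Also $\Omega_{01}=F(J'_{10})^*$. By (B.3) and Cauchy–Schwarz,

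$$
\Big|\sum_{i\le n<j}\Omega(i,j)\,\partial_{ij}\bar\tau\Big|\le6\kappa. \tag{B.5}
$$

To bound $\vartheta$, we use the identity $\mathbb E|\operatorname{tr}H^m|^2=\min(m,M)$ from [8, Theorem 2.1]. The variable $\operatorname{tr}H_{11}^m$ is the average of $\operatorname{tr}\big(((\Pi_1+\zeta\Pi_0)H)^m\big)$ over $|\zeta|=1$, and each $(\Pi_1+\zeta\Pi_0)H$ is Haar. By Jensen's inequality, $\mathbb E|\operatorname{tr}H_{11}^m|^2\le m$. Terms with different $m$ are orthogonal, because $\zeta H$ has the same law as $H$. Thus $\|\vartheta\|_2\le(1-\rho_1^2)^{-1}\le3\kappa$.

Now use

$$
\sum_{i\le n<j}\mathbb E\,\partial_{ij}\big[(\bar\tau-\bar\tau_0)\,\Omega(i,j)\big]=0 .
$$

We have $|\tau|\le1$, and $|\kappa+\gamma^{-1}|\ge\kappa$ because $\operatorname{Re}\gamma>0$. By (B.4) and (B.5), the number $x=n\|\tau-\tau_0\|_2$ satisfies $\kappa x^2\le6\kappa+3\kappa x$. Hence $x\le5$. ∎

### B.2 Variance explained by adaptive queries

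The following proposition produces the product of ensemble size and stiffness.

**Proposition B.1.** *Let $\Xi$ be a fixed real symmetric $n\times n$ matrix, and let $\phi=\operatorname{tr}\big(\Xi F(\rho)F(\rho)^\top\big)$. Suppose that $v_1,\dots,v_N\in\mathbb C^M$, with $N\le M/2$, are chosen so that $v_{k+1}$ is measurable with respect to $\mathscr G_k=\sigma(Hv_1,\dots,Hv_k)$. Then*

$$
\mathbb E\big|\mathbb E[\phi\mid\mathscr G_N]\big|^2\le\mathsf C\,\frac NM\,\frac{\|\Xi\|_F^2}{n}.
$$

*Proof.* We may assume that the $v_k$ are orthonormal. Indeed, orthogonalizing them and replacing redundant queries by new ones can only enlarge $\mathscr G_N$. Let $\mathsf V_k=\operatorname{span}(v_1,\dots,v_k)$ and $\mathsf W_k=H\mathsf V_k$, and let $\pi_k$ be the orthogonal projection onto $\mathsf V_k$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathscr G_k]$.

Given $\mathscr G_k$, the restriction of $H$ to $\mathsf V_k^\perp$ is a uniformly distributed isometry onto $\mathsf W_k^\perp$. This is the unitary version of [7, Theorem 3.1]. It follows by induction, since a uniform isometry sends a given unit vector to a uniform unit vector and, given that image, is uniform between the orthogonal complements.

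**Step 1: the conditional mean.** Let $F_k$ be the $00$ block of $H\pi_k(I-\rho\Pi_1H\pi_k)^{-1}$. It is $\mathscr G_k$-measurable, and $F_0=0$. For $|\zeta|=1$, the matrix $H\pi_k+\zeta H(I-\pi_k)$ has the same conditional law as $H$. Substituting this matrix into $H(I-\rho\Pi_1H)^{-1}$ makes $\phi$ a holomorphic function of $\zeta$ near the closed unit disc. The mean value property gives

$$
\phi_k:=\mathbb E_k[\phi]=\operatorname{tr}(\Xi F_kF_k^\top).
$$

**Step 2: the known part of the system is contractive.** Let $\iota:\mathbb C^n\to\mathbb C^M$ be the inclusion of the first summand. For $u\in\mathbb C^n$ and $e\in\mathsf W_k^\perp$, let $(x,y)$ be the unique solution of

$$
x=\iota u+\rho\Pi_1y,\qquad y=H\pi_kx+e. \tag{B.6}
$$

Define $\mathscr G_k$-measurable linear maps $\mathcal B_k,\mathcal C_k,\mathcal D_k$ by

$$
\iota^*y=F_ku+\mathcal C_ke,\qquad(I-\pi_k)x=\mathcal B_ku+\mathcal D_ke .
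$$

We have $|x|^2=|u|^2+\rho^2|\Pi_1y|^2$ and $|y|^2=|\pi_kx|^2+|e|^2$. Hence

$$
|\iota^*y|^2+|(I-\pi_k)x|^2\le|u|^2+|e|^2 .
$$

When $u=0$ we also have $|x|^2\le\rho^2(|\pi_kx|^2+|e|^2)$, so that $|(I-\pi_k)x|\le\rho|e|$. Thus

$$
\|F_k\|,\ \|\mathcal B_k\|,\ \|\mathcal C_k\|\le1,\qquad\|\mathcal D_k\|\le\rho. \tag{B.7}
$$

**Step 3: the effect of one query.** Let $v=v_{k+1}$ and $\omega=Hv$. Given $\mathscr G_k$, the vector $\omega$ is uniform on the unit sphere of $\mathsf W_k^\perp$, which has dimension at least $M/2\ge10$. Put

$$
\beta=v^*\mathcal B_k,\qquad c=v^*\mathcal D_k\omega,\qquad a=\frac{\mathcal C_k\omega}{1-c},\qquad q=\frac{(I-vv^*)\mathcal D_k\omega}{1-c}.
$$

The row vector $\beta$ is $\mathscr G_k$-measurable and $|\beta|\le1$. The solution of (B.6) at stage $k+1$ with data $(u,0)$ is also the solution at stage $k$ with data $(u,t\omega)$, where $t=v^*x=\beta u+ct$. Solving for $t$ gives

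$$
F_{k+1}=F_k+a\beta,\qquad\mathcal B_{k+1}=(I-vv^*)\mathcal B_k+q\beta. \tag{B.8}
$$

By (B.7), Lemma B.1(b)–(d) and Hölder's inequality, for any $\mathscr G_k$-measurable matrix $B$ of suitable size,

$$
\begin{gathered}
\mathbb E_k|Ba|^2\le\frac{\mathsf C\|B\|_F^2}{M},\qquad
\mathbb E_k|Bq|^2\le\frac{\mathsf C\|B\|_F^2}{M},\\
\mathbb E_k|a^\top\Xi a|^2\le\frac{\mathsf C\|\Xi\|_F^2}{M^2},\qquad
\mathbb E_k\big(|1-c|^{-2}-1\big)^2\le\frac{\mathsf C}{M}.
\end{gathered}\tag{B.9}
$$

We also average over the phase of $\omega$. When $\omega$ is replaced by $\zeta\omega$, both $a$ and $q$ become holomorphic functions of $\zeta$ near the closed unit disc, and they vanish at $\zeta=0$. So $a$, $q$ and $qa^\top$ have phase average zero.

The number $q_0=|(I-vv^*)\mathcal D_k\omega|^2$ does not depend on the phase, and $q_0\le\rho^2-|c|^2$. The phase average of $|1-c|^{-2}$ is $(1-|c|^2)^{-1}$. Since $|q|^2=q_0|1-c|^{-2}$, we obtain

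$$
\mathbb E_k|q|^2\le\mathbb E_k\Big[\frac{\rho^2-|c|^2}{1-|c|^2}\Big]\le\rho^2. \tag{B.10}
$$

**Step 4: a potential function.** Put $\Psi_k=\mathcal B_kF_k^\top\Xi$ and $\ell_k=v^*\Psi_k=\beta F_k^\top\Xi$. Then $\Psi_0=0$ and $|\ell_k|\le\|\Xi\|_F$. By (B.8),

$$
\Psi_{k+1}=(I-vv^*)\Psi_k+q\ell_k+\mathcal B_{k+1}\beta^\top a^\top\Xi=:T_1+T_2+T_3 .
$$

The term $T_1$ is $\mathscr G_k$-measurable, with $\|T_1\|_F^2=\|\Psi_k\|_F^2-|\ell_k|^2$. Phase averaging gives $\mathbb E_kT_2=\mathbb E_kT_3=0$. By (B.7), (B.9) and (B.10),

$$
\mathbb E_k\|T_2\|_F^2\le\rho^2|\ell_k|^2,\qquad\mathbb E_k\|T_3\|_F^2\le\mathsf C\|\Xi\|_F^2/M .
$$

It remains to bound the cross term. Since $q\perp v$,

$$
\operatorname{tr}(T_2^*T_3)=\Big\{q^*\mathcal B_k\beta^\top+q_0\big(|1-c|^{-2}-1\big)\beta\beta^\top+q_0\beta\beta^\top\Big\}\,\big(a^\top\Xi\ell_k^*\big).
$$

The third term in braces contributes zero after phase averaging. By (B.9), the first two have conditional $\mathbb L_2$ norm at most $\mathsf C/\sqrt M$, and the last factor has conditional $\mathbb L_2$ norm at most $\mathsf C\|\Xi\|_F^2/\sqrt M$. So $|\mathbb E_k\operatorname{tr}(T_2^*T_3)|\le\mathsf C\|\Xi\|_F^2/M$. Altogether,

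$$
\mathbb E_k\|\Psi_{k+1}\|_F^2\le\|\Psi_k\|_F^2-(1-\rho^2)|\ell_k|^2+\mathsf C\|\Xi\|_F^2/M .
$$

Summing over $k$ and using $(1-\rho^2)M\ge n$ gives

$$
\sum_{k<N}\mathbb E|\ell_k|^2\le\mathsf CN\|\Xi\|_F^2/n. \tag{B.11}
$$

**Step 5: conclusion.** The martingale $(\phi_k)$ starts at zero. By (B.8), its increments are

$$
\phi_{k+1}-\phi_k=2\ell_ka+(\beta\beta^\top)\,a^\top\Xi a .
$$

By (B.9) and (B.11),

$$
\mathbb E|\phi_N|^2\le\frac{\mathsf C}{M}\sum_{k<N}\mathbb E|\ell_k|^2+\frac{\mathsf CN\|\Xi\|_F^2}{M^2}\le\frac{\mathsf CN\|\Xi\|_F^2}{Mn}.\qquad∎
$$

## C Analysis for the Lower Bound

### C.1 The hard models

We keep the notation of Appendix B. Let $0<\lambda\le1$ and $p=\min(d_y,n)$. The state is $(u,x,z)\in\mathbb C^n\oplus\mathbb C^{\kappa n}\oplus\mathbb C^n$, regarded as a real vector of dimension $2(\kappa+2)n$. It starts at zero and solves

$$
\begin{aligned}
du&=-2u\,dt+\sqrt\lambda\,dW,\\
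dx&=\big(-(1+\kappa)x+\kappa H_{11}x+\sqrt\kappa H_{10}u\big)dt,\\
dz&=\big(-2z+\sqrt\kappa H_{01}x+H_{00}u\big)dt,
\end{aligned}\tag{C.1}
$$

where $W$ is a **real** $n$-dimensional Brownian motion. We take $R=I$ and

$$
C(u,x,z)=(\operatorname{Re}z_1,\dots,\operatorname{Re}z_p,0,\dots,0).
$$

Any further state coordinates have drift matrix $-I$ and no noise.

Let $\mathsf D=\operatorname{diag}(I,\kappa I,I)$, and let $\widetilde H(u,x,z)=(0,\,H_{10}u+H_{11}x,\,H_{00}u+H_{01}x)$, which is a contraction. Then

$$
A=-I-\mathsf D^{1/2}(I-\widetilde H)\mathsf D^{1/2},
$$

so $\mu(A)\le-1$ and $\|A\|\le1+2\kappa$. The model therefore belongs to $\mathfrak M$ for every $H$, provided that

$$
1+2\kappa\le K,\qquad6\kappa n\le d_x,\qquad\lambda\le\min\{1,r/n\}. \tag{C.2}
$$

Only $A$ depends on $H$. A drift evaluation at $(u,x,z)$ can be answered with one product of $H$ with the vector $(u,\sqrt\kappa x)$.

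Write $z_t=\sqrt\lambda\int_0^tg(t-s)\,dW_s$. The complex $n\times n$ matrix $g(t)$ is a block of $e^{tA}$, so $\|g(t)\|\le e^{-t}$. By (C.1), its Laplace transform is $(s+2)^{-2}F(w(s))$, where $w(s)=\kappa/(s+1+\kappa)$. Inverting along the line $\operatorname{Re}s=-1/2$ gives

$$
g(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=-1/2}\frac{e^{st}}{(s+2)^2}F(w(s))\,ds .
$$

On this line $|w(s)|\le\rho_1$, and the scalar weight has total absolute mass $e^{-t/2}/3$. By Lemma B.2 and Minkowski's inequality, there are deterministic functions $\gamma$ and $\psi$ such that

$$
\Big\|\tfrac1n\operatorname{tr}\big(g(a)g(b)^*\big)-\gamma(a,b)\Big\|_2\le\frac{e^{-(a+b)/2}}{n},\qquad
\Big\|\tfrac1n\operatorname{tr}\big(g(a)F(\rho)^*\big)-\psi(a)\Big\|_2\le\frac{2e^{-a/2}}{n}. \tag{C.3}
$$

Here $|\psi(a)|\le e^{-a/2}$, and $\psi$ has Laplace transform

$$
\frac{\tau_0(w(s),\rho)}{(s+2)^2}=\frac1{(\kappa+1)(s+2)^2}\sum_{m\ge0}\rho^{3m}\Big(\frac{\kappa+1}{s+\kappa+1}\Big)^m .
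$$

Let $\varphi(t)=te^{-2t}\mathbf 1_{t\ge0}$, and let $\mathsf t_m$ be a sum of $m$ independent exponential variables of rate $\kappa+1$. Then

$$
\psi(a)=\frac1{\kappa+1}\sum_{m\ge0}\rho^{3m}\,\mathbb E\varphi(a-\mathsf t_m).
$$

For $0\le m\le(\kappa+1)/8$ we have $\rho^{3m}\ge5/8$, and Markov's inequality gives $\mathbb P(\mathsf t_m\le1/4)\ge1/2$. Also $\varphi\ge1/8$ on $[1/4,1]$. Hence

$$
\psi\ge0\ \text{ on }[0,\infty),\qquad\psi\ge5/1024\ \text{ on }[1/2,1]. \tag{C.4}
$$

### C.2 A statistic correlated with the likelihood

Let $[\,\cdot\,]_p$ denote the upper-left $p\times p$ block, padded with zeros when needed. For the model (C.1), formula (3.1) reads $h=0$ and $\Gamma=\mathcal Ik$, where

$$
k(a,b)=\lambda\big[\operatorname{Re}g(a)\operatorname{Re}g(b)^\top\big]_p=\tfrac\lambda2\operatorname{Re}\big[g(a)g(b)^*+g(a)g(b)^\top\big]_p .
$$

Set

$$
\Gamma_0=\mathbb E\Gamma,\qquad\theta=p\sqrt{T/n},\qquad\sigma=\lambda\theta .
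$$

We use Schur's lemma in the following form. If $\varpi$ is an irreducible unitary representation of $U(n)$ of dimension $d$, and $\mathcal T$ is a linear map on its space, then

$$
\int\langle\varpi(O)Z,\mathcal T\varpi(O)Z'\rangle\,dO=\langle Z,Z'\rangle\,\frac{\operatorname{tr}\mathcal T}{d}. \tag{C.5}
$$

We apply it, with $\langle Z,Z'\rangle=\operatorname{tr}(Z^*Z')$, to two representations. The first is $Z\mapsto OZO^*$ on traceless matrices, where $d=n^2-1$. The second is $Z\mapsto OZO^\top$ on complex symmetric matrices, where $d=n(n+1)/2$.

**Lemma C.1.** $\mathbb E\|\Gamma-\Gamma_0\|_F^2\le\mathsf C\sigma^2$.

*Proof.* By (B.1) and (C.5), each entry of the traceless part of $g(a)g(b)^*$ has second moment at most $ne^{-2(a+b)}/(n^2-1)$. The variance of its normalized trace is bounded by (C.3). By (B.1) and Lemma B.1(a), each entry of $g(a)g(b)^\top$ has second moment at most $\mathsf Ce^{-2(a+b)}/n$.

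So each of the $p^2$ entries of $k(a,b)$ has variance at most $\mathsf C\lambda^2e^{-(a+b)}/n$. This gives $\mathbb E\|k-\mathbb Ek\|_*^2\le\mathsf C\lambda^2p^2/n$, and Lemma A.2 applies. ∎

We now introduce two laws. Under both, $H$ is Haar and the seed of the algorithm is independent of $(H,Y)$. Under $\mathbb P$, the conditional law of $Y$ given $H$ is $\nu_{0,\Gamma}$, so the data come from (C.1). Under $\mathbb P_0$, the path $Y$ has law $\nu_{0,\Gamma_0}$ and is independent of $H$.

Let $y_j\in\mathbb R^p$ consist of the first $p$ coordinates of $Y_j-Y_{j-1}$. Define

$$
\Xi=\sum_{j=1}^T\big(y_jy_j^\top-\mathbb E_0[y_jy_j^\top]\big),\qquad\Theta=\big[F(\rho)F(\rho)^\top\big]_p,\qquad\phi=\operatorname{tr}(\Xi\Theta).
$$

Under $\mathbb P_0$, the vector $(y_1,\dots,y_T)$ is centered Gaussian, with covariance of norm at most 3. A centered quadratic form in this vector with matrix $B$ therefore has $\mathbb L_4$ norm at most $\mathsf C\|B\|_F$. Combining this with (B.1) and Lemma B.1(a) gives

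$$
\mathbb E_0\|\Xi\|_F^2\le\mathsf CTp^2,\qquad\mathbb E_0\big[\|\Theta\|_F^4\big]^{1/4}\le\frac{\mathsf Cp}{\sqrt n},\qquad\mathbb E_0\big[|\phi|^4\big]^{1/4}\le\mathsf C\theta. \tag{C.6}
$$

Clearly $\mathbb E_0[\phi\mid H]=0$. Under $\mathbb P$, the mean of $\phi$ is bounded below as follows.

**Lemma C.2.** *There are absolute constants $n_0\ge10$ and $\mathsf c_1>0$ such that $\operatorname{Re}\mathbb E[\phi]\ge\mathsf c_1\sigma\theta$ whenever $n\ge n_0$.*

*Proof.* Put $f(a)=\int_{(a-1)_+}^ag(b)\,db$, and write $F=F(\rho)$. Then

$$
\int_{j-1}^jz_t\,dt=\sqrt\lambda\int_0^jf(j-s)\,dW_s .
$$

Up to a deterministic matrix, $\mathbb E[\Xi\mid H]$ therefore equals

$$
\frac\lambda4\sum_{j=1}^T\int_0^j\big[(f+\bar f)(f+\bar f)^\top\big]_p(a)\,da .
$$

By (B.1), the pair $(f,F)$ has the same law as $(\zeta f,\zeta F)$ for $|\zeta|=1$. After multiplying by $\Theta$ and taking expectations, only the term $\bar f\bar f^\top$ survives. Thus

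$$
\mathbb E[\phi]=\frac\lambda4\sum_{j=1}^T\int_0^j\mathbb E\big\langle[f(a)f(a)^\top]_p,[FF^\top]_p\big\rangle\,da .
$$

Fix $a$ and put $B=f(a)^*F$. We apply (C.5) twice on symmetric matrices.

First average over $O_1$ in (B.1), taking $\mathcal T$ to be the projection $[\,\cdot\,]_p$. This removes the brackets and produces the factor $p(p+1)/(n(n+1))$.

Then average over $O_2$, taking $Z=Z'=I$ and $\mathcal TZ=BZB^\top$. This map has trace $\frac12\big((\operatorname{tr}B)^2+\operatorname{tr}B^2\big)$. The result is

$$
\mathbb E\big\langle[ff^\top]_p,[FF^\top]_p\big\rangle=\frac{p(p+1)n}{(n+1)^2}\,\mathbb E\Big[\Big(\frac{\operatorname{tr}B}{n}\Big)^2+\frac{\operatorname{tr}B^2}{n^2}\Big].
$$

Let $\chi(a)=\int_{(a-1)_+}^a\psi(b)\,db$, which is real. By (C.3) and $\|B\|\le\mathsf Ce^{-a}$, the expectation on the right differs from $\chi(a)^2$ by at most $\mathsf Ce^{-a}/n$. By (C.4), $\int_0^j\chi^2\ge\int_{3/4}^1\chi^2\ge\mathsf c$ for every $j\ge1$. Hence, for $n$ above an absolute constant,

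$$
\operatorname{Re}\mathbb E[\phi]\ge\mathsf c_1\lambda Tp^2/n=\mathsf c_1\sigma\theta .\qquad∎
$$

### C.3 Error bound for adjoint-free algorithms

**Proposition C.1.** *There is an absolute constant $\eta\in(0,1/2)$ such that the following holds for $n\ge n_0$ and $0<\sigma\le\eta$. Every adjoint-free algorithm that makes at most $\eta M$ drift evaluations on the models (C.1) satisfies*

$$
\mathbb P\big(|\widehat U-\overline U_T|>\eta\sigma\big)>\eta .
$$

*Proof.* Suppose that the probability is at most $\eta$. The constants below do not depend on $\eta$. Put

$$
\mathsf L=\frac{d\mathbb P}{d\mathbb P_0}=e^{\overline U_T-U_{0,\Gamma_0}(Y)},\qquad
\mathcal E=\big\{\|\Gamma-\Gamma_0\|_F\le\tfrac12\big\},\qquad
\mathsf X=\frac{\mathsf L-1}{\sigma}\mathbf 1_{\mathcal E}.
$$

The event $\mathcal E$ depends only on $H$. Lemmas C.1 and A.1(b) give $\mathbb P_0(\mathcal E^c)\le\mathsf C\sigma^2$ and $\mathbb E_0[\mathsf X^2]\le\mathsf C$. For every event $\mathcal A$ it follows that

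$$
\mathbb P_0(\mathcal A)\le\mathbb P(\mathcal A)+\sigma\mathbb E_0|\mathsf X|+\mathbb P_0(\mathcal E^c)\le\mathbb P(\mathcal A)+\mathsf C\sigma. \tag{C.7}
$$

**The likelihood is correlated with $\phi$.** We have $\mathbb E_0[(\mathsf L-1)\phi\mid H]=\mathbb E[\phi\mid H]$. The matrix $\mathbb E[\Xi\mid H]$ is the integral of the kernel $[\Gamma-\Gamma_0]_p$ over $\bigcup_j[j-1,j]^2$, a set of area $T$. Hence

$$
\big|\mathbb E[\phi\mid H]\big|\le\sqrt T\,\|\Gamma-\Gamma_0\|_F\,\|\Theta\|_F .
$$

By Hölder's inequality, Lemma C.1 and (C.6), the event $\mathcal E^c$ contributes at most $\mathsf C\sigma^{3/2}\theta$ to $\mathbb E[\phi]$. Lemma C.2 now gives

$$
\operatorname{Re}\mathbb E_0[\mathsf X\phi]\ge(\mathsf c_1-\mathsf C\eta^{1/2})\,\theta. \tag{C.8}
$$

**The estimate is almost uncorrelated with $\phi$.** Let $\widehat{\mathsf X}$ be the projection of $(e^{\widehat U-U_{0,\Gamma_0}(Y)}-1)/\sigma$ onto the interval $[-\eta^{-1/4},\eta^{-1/4}]$. Under $\mathbb P_0$, condition on $Y$ and the seed. Then $\Xi$ is fixed, $H$ is Haar, and $\widehat{\mathsf X}$ is determined by at most $\eta M$ adaptive products with $H$. Proposition B.1 and (C.6) yield

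$$
\big|\mathbb E_0[\widehat{\mathsf X}\phi]\big|\le\eta^{-1/4}\Big(\mathsf C\eta\,\frac{\mathbb E_0\|\Xi\|_F^2}{n}\Big)^{1/2}\le\mathsf C\eta^{1/4}\theta. \tag{C.9}
$$

**The two correlations are close.** Let

$$
\mathcal G=\mathcal E\cap\{|\mathsf X|\le\eta^{-1/4}\}\cap\{|\widehat U-\overline U_T|\le\eta\sigma\}.
$$

By (C.7) and Chebyshev's inequality, $\mathbb P_0(\mathcal G^c)\le\mathsf C\eta^{1/2}$. On $\mathcal G$ we have $\mathsf L\le2$, and so

$$
|\widehat{\mathsf X}-\mathsf X|\le\mathsf L(e^{\eta\sigma}-1)/\sigma\le4\eta .
$$

On $\mathcal G^c$ we use Hölder's inequality and (C.6). This gives

$$
\mathbb E_0\big|(\widehat{\mathsf X}-\mathsf X)\phi\big|\le\mathsf C\theta\Big(\eta+\eta^{-1/4}\mathbb P_0(\mathcal G^c)^{3/4}+\mathbb P_0(\mathcal G^c)^{1/4}\Big)\le\mathsf C\eta^{1/8}\theta .
$$

Together with (C.8) and (C.9), this implies $\mathsf c_1\le\mathsf C\eta^{1/8}$. That is false when $\eta$ is a sufficiently small absolute constant. ∎

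*Proof of Proposition 3.2.* Take $\delta_0=\eta/2$, $d_0=6n_0$ and $\epsilon_1=\eta\min\{\eta,n_0^{-3/2}\}$, where $n_0$ is an integer. Put $\sigma=\epsilon/\eta$. Then $\sigma\le\eta$, $N_\sigma\ge\sigma^{-2/3}\ge n_0$ and $N_\sigma\ge\eta^2N_\epsilon$. Choose

$$
n=\Big\lfloor\min\Big\{N_\sigma,\frac{d_x}6\Big\}\Big\rfloor\ge n_0,\qquad
\kappa=\Big\lfloor\min\Big\{\frac{K-1}2,\frac{d_x}{6n}\Big\}\Big\rfloor\ge1,\qquad
\lambda=\frac\sigma\theta .
$$

The first two conditions in (C.2) hold by construction. The third holds because $n\le N_\sigma$, which gives

$$
\theta\min\{1,r/n\}=\min\{\sqrt{Tn},\ \sqrt T\alpha(n)\}\ge\sigma .
$$

So all the models (C.1) lie in $\mathfrak M$. Moreover

$$
M\ge\kappa n\ge\tfrac1{24}\min\{d_x,KN_\sigma\}\ge\tfrac{\eta^2}{24}\min\{d_x,KN_\epsilon\}.
$$

Suppose that an algorithm has error probability at most $\delta_0$ on $\mathfrak M$ and cost at most $\eta^2M/2$. Stop it, with output zero, if it asks for more than $\eta M$ evaluations. By Markov's inequality this happens with probability at most $\eta/2$. The stopped algorithm then satisfies $\mathbb P(|\widehat U-\overline U_T|>\eta\sigma)\le\eta$, which contradicts Proposition C.1. Hence the cost exceeds $\eta^2M/2$. ∎

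### C.4 Proof of Theorem 3.1

*Proof.* For the upper bound, run Algorithm 1 with $N=\lceil\mathsf C'N_\epsilon\rceil$, where $\mathsf C'\ge1$. Then $T\alpha(N)^2\le\epsilon^2/\mathsf C'$. If $\mathsf C'$ is a large enough absolute constant, Proposition 3.1 gives an MSE of at most $\epsilon^2$ with at most $\mathsf CKN_\epsilon$ evaluations. Alternatively, $d_x$ evaluations determine $A$, and hence $\overline U_T$. We use whichever method is cheaper.

For the lower bound, take $\epsilon_0=\epsilon_1\sqrt{\delta_0}$ and put $\epsilon'=\epsilon/\sqrt{\delta_0}$. By Chebyshev's inequality, an MSE of at most $\epsilon^2$ implies $\mathbb P(|\widehat U-\overline U_T|>\epsilon')\le\delta_0$. Apply Proposition 3.2 with $\epsilon'$, and use $N_{\epsilon'}\ge\delta_0N_\epsilon$. ∎

Finally, we justify Remark 3.2. In the hard models, replace $(Q,\mathcal P_0)$ by $\big((1-t)Q+tI/d_x,\ tI/d_x\big)$, with $0<t<1$. These covariances are invertible and satisfy (2.2). As $t\to0$, the operator $\Gamma$ converges in Hilbert–Schmidt norm, uniformly in $H$. By Lemma A.1, the law of $Y$ converges in total variation and the log-NC converges in $\mathbb L_2$, again uniformly in $H$.

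Fix a sufficiently small $t$. Suppose that an algorithm for the perturbed models makes at most $\eta M$ evaluations and has error above $\eta\sigma/2$ with probability at most $\eta/2$. Running it on data from (C.1) would contradict Proposition C.1. The proofs of Proposition 3.2 and Theorem 3.1 therefore apply to the perturbed models, with smaller constants.
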